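# WHICH GOAL IS WORTH REMEMBERING? HINDSIGHT OPTIONS SHORTEN THE DECISION HORIZON IN GRAPHS OF SMALL WIDTH OR DIMENSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hindsight relabeling assigns to each visited state a draw from the posterior-averaged goal occupancy. We study an agent that keeps one such draw per state and uses it as an option. The environment is deterministic with $n$ states, the actor evaluates routes or distances exactly, and the cost is the expected number of decisions per episode, averaged over $n$ consecutive episodes. If the routes admit a hub labeling of size $h$, geometric relabeling with suitably chosen rates costs $O(h^5\log^2 n)$, although the agent follows its routes exactly and never sees the labeling. This is polylogarithmic in every maze of bounded treewidth. Storing the commanded goal instead can cost $\Omega(\sqrt n)$ on a tree. In graphs of bounded doubling dimension, commanded goals do suffice: with an overwrite probability of order $1/\log n$, a greedy actor has polylogarithmic cost. That process is the destination sampling of Sandberg and Clarke (2006). We thus prove that, at this rate, it makes grids of every fixed dimension navigable, without the independence assumption of published analyses. Both upper bounds hold from any initial memory and for any task sequence, including one adapted to past trajectories.

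## 1 INTRODUCTION

Long horizons are a central obstacle in goal-conditioned reinforcement learning (RL) (Park et al., 2025; Zhou et al., 2026). Options reduce the number of decisions in an episode (Sutton et al., 1999), but good options are hard to find (Jinnai et al., 2019). They are usually built by a separate procedure that searches for bottlenecks or imposes a hierarchy.

Hindsight relabeling already proposes a target for every state: a goal reached later in the same trajectory (Andrychowicz et al., 2017; Eysenbach et al., 2022). The KERL paper (Anonymous, 2026) identifies the law of this goal as the *posterior-averaged goal occupancy* and obtains strong long-horizon results from it. It also points out that this law depends on which commands bring the agent to the state.

This suggests a feedback mechanism. Commands that the current options serve badly generate more decisions, so they gain posterior weight and receive more options. We ask whether this feedback alone builds an efficient hierarchy.

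The difficulty is that every stored option changes the data from which the others are drawn. The same difficulty has a history in network science. Kleinberg (2006, Problem 7) asked which processes make networks navigable. Sandberg and Clarke (2006) proposed *destination sampling*, in which nodes redirect their shortcut to the destination of a passing query. In RL terms, each shortcut is a draw from the posterior of commanded goals. The published routing bounds replace the actual shortcuts by independent ones, and Sandberg (2008) names their dependence as the main open problem.

Our first contribution (see Secs. 2 and 3) is an analysis that needs no independence between options. One lemma shows that a state cannot keep having its option rejected while it stores reusable goals. A second shows that an episode cannot call many options, because consecutive calls tend to use younger and younger entries.

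Our second contribution (see Sec. 4) is two horizon bounds for deterministic environments with $n$ states and an exact actor. Both concern the expected number of decisions, averaged over $n$ episodes.

- **Bottlenecks.** If the routes have *landmark width* $h$, a relaxation of hub-label size, geometric relabeling with suitable rates needs $O(h^5\log^2n)$ decisions. Optimal routes remain exactly optimal.
- **Low dimension.** In a graph of fixed doubling dimension, destination sampling with overwrite probability of order $1/\log n$ needs polylogarithmically many decisions. On a $k$-dimensional grid the bound is $O(\log^{2k+3}n)$. An actor that only accepts options that halve its distance needs $O(\log^2 n)$.

Our third contribution (see Sec. 5) is a set of lower bounds. Intermediate goals cannot be replaced by commanded ones in the first result, and a polynomial dependence on $h$ is unavoidable. For worst-case tasks, the overwrite probability in the second result must vanish with $n$. Earlier work is discussed further in App. A.

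## 2 ONE SAMPLE OF THE POSTERIOR-AVERAGED GOAL OCCUPANCY

**Problem setting.** States and goals form the same finite set $\mathcal S$, with $|\mathcal S|=n\ge2$, and transitions are deterministic. The agent has a *memory* $w:\mathcal S\to\mathcal S$, where $w(x)=x$ denotes an empty entry.

An episode has a task $(s,g)$. At each state $x\ne g$, the actor makes one *decision*. It either *calls* the stored option and moves to $w(x)$, or takes a primitive *step*. This produces a sequence $s=x_0,x_1,\dots,x_T=g$ with $T$ decisions. States crossed inside an option are not part of the sequence.

**Relabeling.** The memory is updated by Alg. 1, with overwrite probability $p\in(0,1)$ and discount $\gamma\in(0,1]$. Throughout, we write
$$\delta=1-\gamma,\qquad \Lambda=1+\log_2 n .$$

> **Algorithm 1: One hindsight goal per state**
>
> For each episode:
> 1. Run the actor with the current memory, obtaining $x_0,\dots,x_T$.
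> 2. Mark each index $1,\dots,T-1$ independently with probability $\delta$. Always mark $T$.
> 3. For each $t<T$, let $g_t^+$ be the state at the first marked index after $t$.
> 4. For each $t<T$, independently with probability $p$, set $w(x_t)\leftarrow g_t^+$.

Each $g_t^+$ lies a geometric number of decisions ahead, with the agent resting at its goal once it arrives. This is the usual relabeling rule, except that nearby states share their random draws. For $\gamma=1$, every $g_t^+$ is the commanded goal.

**Actors.** A *route system* is a family of simple paths along transitions that is closed under taking subpaths and has at most one path $P(s,g)$ from $s$ to $g$. Shortest paths with consistent tie-breaking are the main example.

- The **replay actor** receives tasks that have a route. At $x$, it calls if $w(x)\ne x$ lies on $P(x,g)$, and otherwise takes the next step of that route. A call replays $P(x,w(x))$, so the physical trajectory is exactly $P(s,g)$.

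For the other two actors, transitions form a connected undirected graph with distance $d$ and diameter $H$.

- The **greedy actor** moves to the state closest to $g$ among $w(x)$ and the neighbors of $x$. Any move to $w(x)$ counts as a call.
- The **half-greedy actor** calls if $d(w(x),g)<d(x,g)/2$, and otherwise steps to a neighbor closest to $g$.

Ties are broken by a priority order on $\mathcal S$, which is either fixed or drawn independently for each episode and state. This includes uniform tie-breaking.

All three actors visit a state at most once per episode. A decision at $x$ reads only the entry $w(x)$. If it is not a call, the move is the one the actor would have made with $w(x)$ empty.

**Tasks and cost.** Each task may be any function of the initial memory, the earlier sequences $(x_t)$, and an independent random seed. The task sequence has no other access to the memory. Let $N$ be the total number of decisions in episodes $1,\dots,n$, and define
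$$\bar T=\mathbb E[N]/n .$$
Our upper bounds hold for every initial memory. By conditioning on the past, they apply to any $n$ consecutive episodes. For i.i.d. tasks, they therefore also bound the expected number of decisions under any stationary law of the memory.

**The memory samples the occupancy.** Suppose that tasks are i.i.d. and the memory is stationary. Let $E_x$ be the event that an episode makes a decision at $x$, assumed to have positive probability, and let $g^+$ be the hindsight goal of that decision. The expected change of $\mathbf 1\{w(x)=u\}$ during the episode is
$$p\,\big[\Pr(E_x,\ g^+=u)-\Pr(E_x,\ w(x)=u)\big],$$
and it must vanish. Hence
$$\Pr(w(x)=u\mid E_x)=\sum_{g}\Pr(g^+=u\mid E_x,g)\,\Pr(g\mid E_x). \tag{1}$$
The right side is the posterior-averaged goal occupancy, with the action marginalized and time counted in decisions. The feature vector of $w(x)$ is thus an unbiased one-sample estimate of its kernel mean embedding.

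## 3 COUNTING DECISIONS WITHOUT INDEPENDENCE

Eq. 1 describes one entry at a time, whereas the cost of an episode depends on their joint law. We avoid that law by comparing $N$ with the number $J$ of calls in episodes $1,\dots,n$.

### 3.1 Rejected options are invisible

A *$K$-labeling* declares each decision either *bad* or a member of one of $K$ classes. The label may depend on the task, the sequence $(x_t)$ and the marks of that episode. We require the following property:

> If two decisions at the same state $x$ have the same class, then the actor calls at the later one whenever $w(x)$ is the hindsight goal of the earlier one.

Let $B$ be the number of bad decisions in episodes $1,\dots,n$.

**Lemma 3.1.** *Fix a $K$-labeling and an integer $m\ge\max(4K,1/p)$, and let $\kappa=4(1-p)^{1-m}$. Then*
$$\mathbb E N\le \kappa m\,(\mathbb EJ+n)+2\kappa\,\mathbb EB. \tag{2}$$
*In particular, if $p\le 1/(4K)$, then*
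$$\mathbb EN\le \frac{20}{p}(\mathbb EJ+n)+32\,\mathbb EB. \tag{3}$$

See App. B.1 for the proof. Until the option at $x$ is called, the rest of the system learns nothing about what $x$ has stored. The traffic through $x$ therefore cannot arrange to avoid the stored class.

### 3.2 Consecutive calls use younger entries

Fix for each state $z$ a set $X(z)$ of at most $V$ states. A *link* is a pair of consecutive calls in one episode. If the first call lands at $z$ and the second is made at $y$, the agent moves from $z$ to $y$ by zero or more steps. The link is *near* if $y\in X(z)$, and *far* otherwise. Let $F$ be the number of far links in episodes $1,\dots,n$.

**Lemma 3.2.** *For any such sets $X(z)$,*
$$\mathbb EJ\le\Lambda\left(n+\mathbb EF+\frac{2V}{p}\big(2n+\delta\,\mathbb EN\big)\right). \tag{4}$$

See App. B.2 for the proof. Many entries share the same hindsight goal, so calls concentrate traffic just after that goal. Entries there are overwritten quickly, and the next call tends to use an entry at most half as old. An age of at most $n$ can be halved only $\log_2 n$ times.

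## 4 HORIZON BOUNDS

### 4.1 Environments with bottlenecks

**Landmark width.** A route system has *landmark width at most $h$* if each state $x$ has a set $L(x)$ of at most $h$ landmarks, and each route can be partitioned into at most $h$ runs of consecutive states, called *legs*, such that the following holds:

> If $x$ belongs to a leg and is not its last state, then some $v\in L(x)$ lies on the route at or after that last state.

App. B.3 verifies three examples.

| Route system | Landmark width at most |
|---|---|
| Routes with a hub labeling of size $h$ | $h$ |
| Any routes in an environment of treewidth $\tau$ | $(\tau+1)\Lambda$ |
| Coordinate-by-coordinate routes in a $k$-dimensional grid | $k+\log_2n$ |

**Theorem 4.1.** *Let the routes have landmark width at most $h$. Run Alg. 1 with the replay actor and*
$$p\le\frac1{4h},\qquad 0<1-\gamma\le\frac{p^3}{10^4\,h\Lambda^2}.$$
*Then, for every initial memory and every task sequence as in Sec. 2,*
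$$\bar T\le\frac{80\,h}{1-\gamma}.$$
*With both parameter bounds taken as equalities, $\bar T=O(h^5\log^2n)$.*

The proof is in App. B.4. The landmarks appear only in the analysis, and the algorithm needs only $n$ and an upper bound on $h$. In a maze of bounded treewidth, routes may have length proportional to $n$. One hindsight goal per state then brings the average number of decisions down to $O(\log^7n)$ without changing any physical trajectory.

### 4.2 Environments of low dimension

A graph has *doubling dimension at most $D$* if every ball of radius $r>0$ is covered by at most $\lambda=2^D$ balls of radius $r/2$, where $\lambda$ is an integer. Set
$$K=\lambda^3\big(1+\lceil\log_2H\rceil\big).$$

**Theorem 4.2.** *Run Alg. 1 with $\gamma=1$ on a connected undirected graph of doubling dimension at most $D$. For every initial memory and every task sequence as in Sec. 2:*

*(a) If $p\le1/(4K)$, the greedy actor satisfies*
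$$\bar T\le\frac3p\left(\frac{80\Lambda}{p}\right)^{D+1}.$$
*On a grid or torus of fixed dimension $k$, the choice $p=1/(4K)$ gives $\bar T=O(\log^{2k+3}n)$.*

*(b) For fixed $D$, the greedy actor has $\bar T\le(\log n)^{O(1)}$ whenever $p\le1/2$, $\ 1/p\le(\log n)^{O(1)}$ and $p=O(\log\log n/\log n)$.*

*(c) If $p=1/(4K)$, the half-greedy actor satisfies $\bar T\le80K(2+\log_2H)$.*

The proof is in App. B.5. With uniform i.i.d. tasks, the greedy process is exactly Algorithm 3.1 of Sandberg (2008). For the stated values of $p$, parts (a) and (b) prove navigability under its true stationary law. They also show that the average bound already holds over the first $n$ queries, with no mixing-time estimate.

Sandberg and Clarke conjectured the order $\log^2n$. We obtain that order for the half-greedy actor, and a larger power of the logarithm for the greedy one.

## 5 WHICH INGREDIENTS ARE NEEDED?

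The proofs for this section are in Apps. B.6–B.8.

**Proposition 5.1 (Commanded goals are not enough).** *For every $\ell\ge3$, there are a tree with $n=\ell^2+1$ states and an i.i.d. task distribution with the following property. With $\gamma=1$, an initially empty memory, any $p$ and any of the three actors, every episode takes $\Omega(\sqrt n)$ decisions in expectation.*

Theorem 4.1 gives a polylogarithmic bound on the same instance. As sources of options, the posterior of commanded goals and the posterior-averaged occupancy of achieved goals can therefore differ by a polynomial factor in $n$.

**Proposition 5.2 (The width matters).** *For every $h\ge2$, there are a system of shortest routes on $O(h^2)$ states, of landmark width at most $h$, and a task distribution under which the replay actor takes at least $(h-1)/2$ expected decisions with any fixed memory.*

**Proposition 5.3 (Fast overwriting fails).** *Consider the greedy actor with $\gamma=1$ on the undirected cycle. For all sufficiently large $n$ and every $p\in(0,1)$, there is a deterministic task sequence with $\bar T\ge n^{p/6}/40$ from every initial memory.*

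Together with Theorem 4.2(b), this identifies the admissible rates on the cycle. Among rates with $1/p\le(\log n)^{O(1)}$, the worst-case cost is polylogarithmic if and only if $p=O(\log\log n/\log n)$.

## 6 CONCLUSION

In deterministic environments of small landmark width or doubling dimension, hindsight relabeling at suitable rates is by itself an option-discovery method. One stored goal per state gives a short average decision horizon, even though every stored goal alters the data seen by the others. In low dimension the commanded goal suffices, while branching environments can require intermediate goals.

**Limitations.** The model is tabular and the actor evaluates routes or distances exactly. We do not analyze the learning of those quantities or the neural KERL algorithm. The cost counts decisions, and only Theorem 4.1 also controls the physical trajectory. The upper bounds are averages, with large constants and exponents that are probably not optimal. For greedy destination sampling on grids with uniform tasks, we prove neither the conjectured exponent $2$ nor navigability at a constant $p$.

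## A RELATED WORK

**Hindsight and options.** Contrastive RL and KERL use the law of hindsight goals to score primitive actions. We use samples from it as option targets. Şimşek and Barto (2008) select subgoals by betweenness, and Chaganty et al. (2012) draw options from a prescribed small-world distribution. Jinnai et al. (2019) prove hardness and approximation results for choosing options that minimize planning time. Alg. 1 computes no centrality and prescribes no distribution over distances.

**Emergence of navigability.** The closest work is Sandberg and Clarke (2006) and Sandberg (2008). The case $\gamma=1$ of Alg. 1 is theirs, as is the idea that a shortcut sampled from the traffic should serve that traffic. Eq. 1 is an analogue of their balance equation. Their $O(\log^2n)$ bounds concern independently drawn shortcuts satisfying that equation.

Clauset and Moore (2003) study another routing-driven process by simulation. Chaintreau et al. (2008) prove navigability for a different process, in which shortcuts follow independent random walks with a prescribed forgetting rate, so routing does not feed back into the shortcuts.

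**Proof ingredients.** Partitioning goals by distance scale and position is standard for static shortcuts (Kleinberg, 2000; Slivkins, 2005). Half-greedy routing was used to control dependence in a different model by Sandberg (2007). Hub labelings are due to Cohen et al. (2003). Lemma 3.2 is in the spirit of amortized analyses of path compression and path reversal (Tarjan and van Leeuwen, 1984; Ginat et al., 1989). In those settings every pointer on the search path is followed. Here pointers may be rejected, and we track their ages.

## B PROOF OF PAPER RESULTS

Since $N\le n^2$, all expectations below are finite.

### B.1 Proof of Lemma 3.1

Fix a state $x$. Let $N_x$, $J_x$ and $B_x$ count its decisions, calls and bad decisions. Sample all randomness in advance. Let $\xi_1,\xi_2,\dots$ be the overwrite coins of the successive decisions at $x$. Let $\omega$ collect everything else: the task seed, priorities, marks, and coins of other states.

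Split the decisions at $x$ into consecutive blocks of $m$. A nonempty block *succeeds* if at least one of the following holds:

- it is incomplete at the end of episode $n$;
- it contains a call;
- it contains more than $m/2$ bad decisions.

There are at least $N_x/m$ nonempty blocks, and at most $1+J_x+2B_x/m$ of them succeed. We show that each block, given that it starts, succeeds with probability at least $1/\kappa$.

Fix $j\ge0$ and condition on $\omega$ and $\xi_1,\dots,\xi_{jm}$. This determines whether block $j+1$ starts, and the whole process until just before its first decision. Suppose that it starts. Define the *shadow process* by continuing from that moment with $w(x)$ held empty. The shadow is determined by the conditioning, while the $m$ coins of the block remain independent Bernoulli variables.

Until the next call at $x$, the true and shadow processes agree in everything except the value of $w(x)$. This follows by induction on decisions. A rejected option gives the same move as an empty one, and no other decision reads $w(x)$. Tasks and updates at other states depend only on quantities on which the two processes agree.

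An episode visits $x$ at most once. So if the true block is complete and has no call, the agreement lasts through the episode of its final decision. Its labels and hindsight goals are then those of the shadow's first $m$ decisions at $x$.

It follows that the block succeeds with certainty unless the shadow has $m$ decisions at $x$, of which at least $m/2$ have a class. Assume that it does. At most $K$ of those decisions are the last of their class in the block. Hence the set $U$ of decisions followed in the block by another of the same class satisfies
$$|U|\ge m/2-K\ge m/4 .$$

Consider the event that exactly one of the $m$ coins is heads, and that it belongs to a decision $u\in U$. Its probability is
$$|U|\,p(1-p)^{m-1}\ge\tfrac14(1-p)^{m-1}=1/\kappa .$$
On this event the true block contains a call. Otherwise it would agree with the shadow, and $w(x)$ would still be the hindsight goal of $u$ at the next decision of the same class. The labeling property would force a call there.

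Summing over blocks gives $\mathbb EN_x/m\le\kappa\,(1+\mathbb EJ_x+2\,\mathbb EB_x/m)$. Summing over $x$ gives Eq. 2.

If $p\le1/(4K)$, take $m=\lceil1/p\rceil\le5/(4p)$. Since $1-p\ge4^{-p}$ for $p\le1/2$ and $m-1<1/p$, we have $\kappa\le16$. This gives Eq. 3. ∎

### B.2 Proof of Lemma 3.2

**Records and ages.** A marked index in episode $b$, at state $z$, creates the *record* $(b,z)$. Each initial entry $w(x)$ gives the record $(0,w(x))$. There are at most $n$ initial records and $n$ final indices, and every other index is marked with probability $\delta$. The number $Z$ of records therefore satisfies
$$\mathbb EZ\le2n+\delta\,\mathbb EN .$$
Each entry carries the record from which it was last written. If that record is $(b,z)$, the *age* of the entry during episode $i$ is $i-b\in\{1,\dots,n\}$.

Consider a near link whose two calls use entries of ages $a$ and $a'$, in that order. Call it

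- *fast* if $a'\le a/2$;
- *slow* if $a/2<a'<a$;
- *stale* if $a'\ge a$.

Let $C_{\rm slow}$ and $C_{\rm stale}$ count the last two kinds.

Cut the sequence of calls in each episode at every far or stale link. This gives at most $n+F+C_{\rm stale}$ pieces in total. Ages decrease within a piece, so a piece contains at most $\log_2n$ fast links. Hence
$$J\le\Lambda\,(n+F+C_{\rm stale})+C_{\rm slow}. \tag{5}$$

**Counting stale and slow links.** For a state $y$ and an episode $t$, let $Y(y,t)$ count the decisions at $y$ in episodes $t,\dots,n$, up to and including the first whose overwrite coin is heads. Given the history before episode $t$, its expectation is at most $1/p$.

Fix a record $(b,z)$ and a state $y\in X(z)$. Consider a link in episode $i$ whose first call uses $(b,z)$ and whose second call is made at $y$. The entry at $y$ was last written in episode $b'=i-a'$.

If the link is stale, then $b'\le b$. So $y$ was not overwritten in episodes $b+1,\dots,i-1$, and this decision is counted by $Y(y,b+1)$.

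If the link is slow, choose $k$ with $2^k\le a=i-b<2^{k+1}$. Then
$$b'<i-a/2=b+a/2<b+2^k\le i .$$
So $y$ was not overwritten in episodes $b+2^k,\dots,i-1$, and this decision is counted by $Y(y,b+2^k)$. There are at most $\Lambda$ possible values of $k$.

Each decision is the second call of at most one link. Whether $(b,z)$ is a record is known at the end of episode $b$, before any of these counts starts. Summing over records and over $y\in X(z)$ gives
$$\mathbb EC_{\rm stale}\le\frac{V\,\mathbb EZ}{p},\qquad \mathbb EC_{\rm slow}\le\frac{\Lambda V\,\mathbb EZ}{p}.$$
Substituting into Eq. 5 proves Eq. 4. ∎

### B.3 Examples of small landmark width

**Hub labelings.** A hub labeling of size $h$ consists of sets $L(x)$ with $|L(x)|\le h$ such that every route $P(s,g)$, including one-state routes, meets $L(s)\cap L(g)$. In particular, $g\in L(g)$.

Cut $P(s,g)$ after each of its states in $L(g)$. This gives at most $h$ legs. For $x$ in a leg, the subroute $P(x,g)$ contains some $v\in L(x)\cap L(g)$. The first state of $L(g)$ on this subroute is the last state of the leg, so $v$ lies at or after it.

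**Treewidth.** Ignore the directions of transitions. Every subgraph of a graph of treewidth $\tau$ has a set of at most $\tau+1$ vertices whose removal leaves components with at most half of its vertices (Robertson and Seymour, 1986). Remove such a separator and recurse on the components.

A state belongs to at most $\Lambda$ pieces of this recursion. Let $L(x)$ be the union of their separators. A route must meet the separator of the smallest piece that contains it, since otherwise it would lie in a smaller piece. That separator is contained in the labels of both endpoints. We obtain a hub labeling of size $(\tau+1)\Lambda$.

**Grids.** Recursive bisection gives a path with $\ell$ states a hub labeling of size at most $1+\log_2\ell$. Let $L(x)$ be the union of these labels over the $k$ axis-parallel lines through $x$. A coordinate-by-coordinate route has at most $k$ straight parts. Cut each as above, assigning each corner to the earlier part. If the side lengths are $\ell_1,\dots,\ell_k$, both the label size and the number of legs are at most $\sum_j(1+\log_2\ell_j)=k+\log_2n$. ∎

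### B.4 Proof of Theorem 4.1

For every route, fix its legs. For each state $x$ that is not last in its leg, also fix a landmark $v\in L(x)$ as in the definition.

**The labeling.** Declare a decision at $x$ bad if its hindsight goal $g^+$ lies outside the leg of $x$. Otherwise $x$ is not last in its leg, and we take as class the position of its chosen landmark $v$ in a fixed list of $L(x)$. In this case $g^+\in P(x,v)\setminus\{x\}$.

Any other decision at $x$ with the same class belongs to a route that passes through $x$ and then $v$. By uniqueness of routes, that route contains $P(x,v)$. The replay actor therefore calls if $w(x)=g^+$. This is an $h$-labeling.

Condition on the sequence $x_0,\dots,x_T$ of an episode, and let $x_{t_1}$ be its last state in a given leg. A decision $t\le t_1$ in that leg is bad only if none of the indices $t+1,\dots,t_1$ is marked. This has probability at most $\gamma^{t_1-t}$. Each leg thus contributes at most $1/\delta$ bad decisions in expectation, so $\mathbb EB\le nh/\delta$. With $A=20/p$, Eq. 3 gives
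$$\mathbb EN\le A(\mathbb EJ+n)+32nh/\delta. \tag{6}$$

**Near links.** Put $R=4A\Lambda=80\Lambda/p$. Let $X(z)$ consist of $z$ and the first $\lfloor R\rfloor$ states after $z$ on each existing route $P(z,v)$ with $v\in L(z)$. We may take
$$V=81h\Lambda/p\ \ge\ 1+hR .$$
If the steps of a link stay in one leg and number at most $R$, the link is near. Different links use disjoint sets of steps. So at most $N/R$ links have more than $R$ steps, and at most $h-1$ links per episode step across a leg boundary. Hence $n+F\le nh+N/R$, and Lemma 3.2 gives
$$\mathbb EJ\le\Lambda\left(nh+\frac{\mathbb EN}{R}+\frac{2V}{p}(2n+\delta\,\mathbb EN)\right). \tag{7}$$

**Conclusion.** Let $\theta=2A\Lambda V/p=3240\,h\Lambda^2/p^3$. Substituting Eq. 7 into Eq. 6 yields
$$\mathbb EN\le A(1+\Lambda h)\,n+\tfrac14\mathbb EN+\theta\,(2n+\delta\,\mathbb EN)+32nh/\delta .$$
We have $A(1+\Lambda h)\le\theta$, and the assumption on $\delta$ gives $\theta\delta\le1/3$. Therefore
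$$\tfrac5{12}\,\mathbb EN\le3\theta n+32nh/\delta\le33nh/\delta ,$$
so $\bar T\le80h/\delta$. At the largest allowed $p$ and $\delta$, we have $1/\delta=64\cdot10^4\,h^4\Lambda^2$, which gives the last claim. ∎

### B.5 Proof of Theorem 4.2

**The labeling.** Fix $x$. For $j=0,\dots,\lceil\log_2H\rceil$, consider the goals $g$ with $2^{j-1}<d(x,g)\le2^j$. Applying the doubling property three times partitions them into at most $\lambda^3$ cells of diameter at most $2^{j-2}$. There are at most $K$ cells in total. Two goals $g,g'$ in the same cell satisfy
$$d(g,g')<d(x,g')/2 .$$

Let the class of a decision be the cell of its commanded goal, which is also its hindsight goal. No decision is bad. Suppose that $w(x)=g$ and that the current goal $g'$ lies in the same cell.

- The half-greedy actor calls by definition.
- If $d(x,g')=1$, then $g=g'$, so the greedy actor moves to $w(x)$.
- If $d(x,g')\ge2$, then $d(g,g')<d(x,g')-1$. So $w(x)$ is strictly closer to $g'$ than every neighbor of $x$, and the greedy actor calls.

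This is a $K$-labeling for both actors. Taking $m=\max(4K,\lceil1/p\rceil)$ and $A=\kappa m$ in Lemma 3.1 gives
$$\mathbb EN\le A(\mathbb EJ+n), \tag{8}$$
where $A\le20/p$ if $p\le1/(4K)$.

**Part (c).** Every half-greedy call more than halves the distance to the goal, and steps also decrease it. So $J\le n(1+\log_2H)$. Eq. 8 with $A\le80K$ proves (c).

**Parts (a) and (b).** Put $R=2A\Lambda$, let $X(z)$ be the ball of radius $R$ around $z$, and let $V$ be the largest size of such a ball. Applying the doubling property $\lfloor\log_2R\rfloor+1$ times covers it by singletons, so $V\le(2R)^D$.

A far link has more than $R$ steps, so $F\le N/R$. Eq. 8 and Lemma 3.2 with $\delta=0$ give
$$\mathbb EN\le An+A\Lambda n+\tfrac12\mathbb EN+4A\Lambda Vn/p .$$
Hence
$$\bar T\le\frac{12A\Lambda V}{p}\le\frac3p\,(4A\Lambda)^{D+1}. \tag{9}$$

The first claim of (a) follows from $A\le20/p$. A grid or torus of fixed dimension $k$ has bounded doubling dimension and $V\le(2R+1)^k$. At $p=1/(4K)$, each of $A$, $\Lambda$ and $1/p$ is $O(\log n)$. The first inequality in Eq. 9 then gives $O(\log^{2k+3}n)$.

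For (b), the inequality $1-p\ge4^{-p}$ gives $A\le4m\cdot4^{1+4Kp}$. Since $K=O(\log n)$, this is polylogarithmic under the stated conditions, and Eq. 9 concludes. ∎

### B.6 Proof of Proposition 5.1

Join $\ell$ paths of length $\ell$ at a common endpoint. Let each task be a uniform ordered pair of distinct leaves. Since $\gamma=1$, every nonempty entry is a leaf.

A leaf other than the goal $g$ is at distance $2\ell$ from $g$, which is the diameter. It also never lies ahead on a route to $g$. So each actor calls at $x$ only if $w(x)=g$.

Condition on the memory and the starting leaf, and let $k=\lfloor(\ell-1)/2\rfloor$. The first $k$ states of the starting arm store at most $k$ leaves, while $g$ is uniform among $\ell-1$ leaves. With probability at least $1/2$, none of these states stores $g$. The expected number of decisions is therefore at least $k/2=\Omega(\sqrt n)$. ∎

### B.7 Proof of Proposition 5.2

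Choose a prime $q$ with $2h\le q\le4h$. Take the states $\{0,\dots,h-1\}\times\mathbb F_q$, with a transition from $(i,a)$ to every $(i+1,b)$. The routes are the segments of the lines $i\mapsto(i,\alpha i+\beta)$.

Two states in different layers determine one line, so these paths form a route system. They are shortest paths. One-state legs show that the landmark width is at most $h$.

Let the task join the two ends of a uniformly random line, and fix the memory. Given that the line passes through a state $x$, its slope is uniform. The entry $w(x)$ lies ahead on the line for at most one slope. A union bound over layers shows that no entry on the line is usable with probability at least $1-h/q\ge1/2$. In that case the actor takes $h-1$ decisions. ∎

### B.8 Proof of Proposition 5.3

Let $k=\lfloor\frac14\log_2n\rfloor$ and $\ell=\lfloor\frac12e^{pk/2}\rfloor$. Then $e^{pk/2}\ge e^{-1/2}n^{p/6}$. If $\ell=0$, it follows that $n^{p/6}<40$, and any tasks with distinct endpoints suffice. Assume $\ell\ge1$.

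For large $n$, uniformly in $p$, we have $\ell4^k\le n/4$ and $2k\ell\le n$. Cycle distances within $[-\ell4^k,\ell4^k]$ then equal distances on the line. Let $I=\{1,\dots,\ell\}$. Say that $I$ *points left* if $-\ell4^k\le w(x)<x$ for every $x\in I$, and *points right* if $x<w(x)\le\ell4^k$ for every $x\in I$. We use three groups of tasks.

- A **reset** runs the task $(x,x-1)$ $k$ times for each $x\in I$.
- A **right sweep** runs the tasks $(1,\ell4^j)$ for $j=k,k-1,\dots,1$.
- A **left sweep** is the image of a right sweep under $x\mapsto\ell+1-x$.

Each reset episode has exactly one decision. After a reset, $I$ points left except with probability at most $\ell(1-p)^k$.

Suppose that $I$ points left at the start of a right sweep, and consider its episode with goal $g=\ell4^j$. Each entry $w(x)$ with $x\in I$ either still lies to the left of $x$, or is an earlier goal of the sweep and so is at least $4g$. In both cases it is farther from $g$ than $x$ is. The actor therefore steps through all of $I$.

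Each entry of $I$ thus receives $k$ overwrite attempts during the sweep. Afterwards $I$ points right, except with probability at most $\ell(1-p)^k$. The same argument applies to a left sweep when $I$ points right.

A *round* consists of a reset followed by $\ell$ alternating sweeps, starting with a right sweep. It has $2k\ell$ episodes. By a union bound, all $k\ell$ sweep episodes step through all of $I$, except with probability at most
$$\ell^2(1-p)^k\le\ell^2e^{-pk}\le\tfrac14 .$$
A round therefore costs at least $3\ell/8$ expected decisions per episode, from any memory.

Repeat rounds. Complete rounds cover at least half of the first $n$ episodes, and $\ell\ge\frac14e^{pk/2}$. Hence
$$\bar T\ge\frac{3\ell}{16}\ge\frac{3e^{-1/2}}{64}\,n^{p/6}\ge\frac{n^{p/6}}{40}. \qquad ∎$$
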